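# Distance to decomposability with respect to outputs for Boolean control networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many columns of the structure matrices of a Boolean control network must be changed to make it decomposable with respect to outputs. The network has $n$ nodes, $m$ inputs and $p\ge1$ outputs, with $m$ and $p$ fixed. First, for $m=0$, the worst-case number of changes needed to split off $n-s$ nodes is shown to be $\Theta(2^n/\log s)$, uniformly in $n>s$ for large $s$. Second, for $m=0$, the worst case for splitting off one node is determined asymptotically. It is $(\frac12\log_2\beta+o(1))\,2^n/\log_2 n$, where $\beta$ is the growth rate of rooted identity trees with $2^p$ vertex colors. Third, input-free networks are constructed that need $\Omega(2^n/\log n)$ changes for a decomposition of any positive order, although they have only $n^{o(1)}$ indistinguishability classes, all of even size. Finally, for $m\ge1$ and large $s$, the worst case for splitting off $n-s$ nodes is shown to be $(2^m-1)(2^n-2^s)+O(2^n/\log s)$.

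## 1 Introduction

Boolean networks (BNs) model systems whose components have two states. Boolean control networks (BCNs) add external inputs. By the semi-tensor product, such a system is described by a transition matrix $L$ and an output matrix $H$ (Cheng, Qi, & Li, 2011). Changes to individual columns of these matrices represent function perturbations (Xiao & Dougherty, 2007).

A basic structural problem is to find coordinates in which some nodes influence neither the remaining nodes nor the output. Cheng, Li and Qi (2010) treated it under a regularity assumption. Zou and Zhu (2014) removed that assumption. They showed that a *decomposition with respect to outputs* is equivalent to an invariant partition of the states into blocks of equal size and constant output. Li and Zhu (2023) required in addition that the retained subsystem be observable. Liu and Zhu (2026) characterized this stricter property by the sizes of the indistinguishability classes, and enforced it by adding virtual states.

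These results concern exact decompositions. Zou and Zhu (2014) observed that one indistinguishability class of odd size already rules out every decomposition, so decomposability is fragile. It is natural to ask whether undecomposability is equally fragile: *how far can a network be from all decomposable networks?* For linear systems, the related distance to uncontrollability goes back to Paige (1981) and Eising (1984). We know of no earlier bounds for the Boolean question.

In this paper, the distance is the number of changed columns of $L$ and $H$, and the numbers of inputs and outputs are fixed. Without inputs, the largest distance is $\Theta(2^n/\log n)$. For splitting off one node we also find the leading constant, which comes from the enumeration of trees. With one or more inputs, almost every network is at distance $\Theta(2^n)$.

The closest quantitative result known to us is due to Alon, Caro and Krasikov (1993). After $O(e/\log\log e)$ edges are deleted, a tree with $e$ edges splits into two isomorphic edge-disjoint subgraphs. Our upper bound has the same scale and shares the idea of cutting trees into pieces and matching isomorphic ones. Their subgraphs may share vertices, however, and our lower bounds do not address their problem. Cancelling pairs of isomorphic subtrees is also familiar from counting modulo 2 (Faben & Jerrum, 2015).

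Section 2 states the problem. Section 3 proves the upper bound for BNs, and Section 4 the lower bounds. Section 5 treats networks with inputs, and Section 6 concludes.

## 2 Preliminaries and Problem Statement

Let $N=2^n$, $M=2^m$ and $P=2^p$, where $p\ge1$. Logarithms have base 2. The $i$th column of the $N\times N$ identity matrix is $\delta_N^i$, and a matrix with columns of this form is called logical. Consider a BCN $\Sigma$ in the algebraic form

$$x(t+1)=Lu(t)x(t),\qquad y(t)=Hx(t).\tag{1}$$

Here $L=[L_1,\dots,L_M]$, each $L_j$ is an $N\times N$ logical matrix, and $H$ is a $P\times N$ logical matrix. A BN is the case $m=0$.

The system is *decomposable with respect to outputs of order $k$* if a permutation $z=Tx$ of the states brings it to the form

$$z^{[1]}(t+1)=G_1u(t)z^{[1]}(t),\quad z^{[2]}(t+1)=G_2u(t)z(t),\quad y(t)=\hat Hz^{[1]}(t),$$

where $z=z^{[1]}\ltimes z^{[2]}$ and $z^{[2]}$ comprises $k$ nodes. Unless stated otherwise, we write

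$$s=n-k,\qquad b=2^k,\qquad S=2^s.$$

Regard $X=\{1,\dots,N\}$ as a vertex set. Define $f_j$ and $h$ by $L_j\delta_N^x=\delta_N^{f_j(x)}$ and $H\delta_N^x=\delta_P^{h(x)}$, and call $h(x)$ the *color* of $x$. For a BN, write $f=f_1$ and call $f(x)$ the *successor* of $x$.

**Proposition 1.** (Zou & Zhu, 2014, Theorem 2) *BCN (1) is decomposable with respect to outputs of order $k$ if and only if $X$ has a partition into blocks of size $b$ such that every block has one color and every $f_j$ maps each block into a block.*

**Definition 1.** For $1\le k\le n$, let $d_k(\Sigma)$ be the least total number of columns of $L$ and $H$ that must be replaced to obtain a BCN decomposable with respect to outputs of order $k$. Put $d(\Sigma)=\min_k d_k(\Sigma)$. The maxima of $d_k$ and $d$ over all BCNs (1) are denoted by $D_k(n,m,p)$ and $D(n,m,p)$.

**Example 1.** Zou and Zhu (2014, Remark 2) show that the BN with $f=(1,2,3,1)$ and $h=(1,1,1,2)$ is undecomposable. After $h(4)$ is changed to $1$, the partition $\{1,4\},\{2,3\}$ satisfies Proposition 1. Hence $d=d_1=1$.

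A *model of order $k$* consists of a partition $\mathcal S$ of $X$ into blocks of size $b$, maps $g_j:\mathcal S\to\mathcal S$, and a map $\eta:\mathcal S\to\{1,\dots,P\}$. Let $[x]$ be the block containing $x$. The model *violates* column $x$ of $L_j$ if $f_j(x)\notin g_j([x])$. It violates column $x$ of $H$ if $h(x)\ne\eta([x])$.

**Lemma 1.** *$d_k(\Sigma)$ is the least number of columns violated by a model of order $k$.*

**Proof.** Correcting the violated columns gives a decomposable BCN by Proposition 1. Conversely, a decomposable BCN $\Sigma'$ has a model without violations. This model can violate a column of $\Sigma$ only where $\Sigma$ and $\Sigma'$ differ. ∎

All trees below are rooted, unordered and vertex-colored with $P$ colors. Their edges point towards the root, and isomorphisms preserve roots and colors. In an *identity tree*, no vertex has two children with isomorphic subtrees. In a *trie*, no vertex has two children of the same color.

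Let $A_\ell$, $I_\ell$ and $C_\ell$ count, up to isomorphism, the trees, identity trees and tries with $\ell$ vertices. Put $\gamma_P=P^P/(P-1)^{P-1}$.

**Lemma 2.** *The limits $\alpha_P=\lim A_\ell^{1/\ell}$ and $\beta_P=\lim I_\ell^{1/\ell}$ exist, and $\lim C_\ell^{1/\ell}=\gamma_P$. Moreover, $A_\ell\le\alpha_P^\ell$, $I_\ell\le\beta_P^\ell$, and*

$$\mathrm e(P-1)<\gamma_P\le\beta_P\le\alpha_P\le\gamma_{P+1}<\mathrm e(P+1).$$

**Proof.** For $j\ge i$, attach a tree with $j$ vertices to the root of a tree with $i$ vertices. It becomes the unique largest subtree at the root. Thus the operation is injective and preserves identity trees. Both sequences are therefore supermultiplicative, and Fekete's lemma gives the limits and the two exponential bounds.

Tries with a given root color are the $P$-ary trees, so $C_\ell=\frac{P}{(P-1)\ell+1}\binom{P\ell}{\ell}$. This has growth rate $\gamma_P$, and every trie is an identity tree.

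A tree is determined by its root color and by listing, in breadth-first order with siblings sorted by color, how many children of each color each vertex has. These $P\ell$ numbers sum to $\ell-1$. Hence $A_\ell\le P\binom{(P+1)\ell}{\ell}\le P\gamma_{P+1}^\ell$. The outer inequalities follow from $(1+1/i)^i<\mathrm e<(1+1/i)^{i+1}$. ∎

Such growth rates are classical (Otter, 1948; Harary, Robinson, & Schwenk, 1975). For one output, $\gamma_2=4$, and numerically $\beta_2\approx5.249$ and $\alpha_2\approx5.647$.

In Sections 3 and 4, $m=0$ and $p$ is fixed. Asymptotic notation refers to $s\to\infty$ and is uniform in $n$, the order and the network.

## 3 An upper bound for Boolean networks

**Theorem 1.** *Let $k=n-s\ge1$. Put $\lambda=\beta_P$ if $k=1$, and $\lambda=\alpha_P$ otherwise. Every BN $\Sigma$ with $n$ nodes and $p$ outputs satisfies*

$$d_k(\Sigma)\le(1+o(1))(1-2^{-k})\frac{\log\lambda}{\log s}\,2^n.$$

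The idea is to cut the transition graph into pieces, each formed by a root and a collection of small trees. There are fewer than $s$ kinds of small trees. Consequently, there are far fewer than $2^s$ approximate kinds of pieces, and almost all pieces can be grouped $b$ at a time.

**Proof.** Call a tree *reduced* if no vertex has $b$ children with mutually isomorphic subtrees. For $b=2$, these are the identity trees. Put

$$\ell=\left\lfloor\frac{\log(s/\log^3s)}{\log\lambda}\right\rfloor .$$

By Lemma 2, the number $K$ of types of reduced trees with fewer than $\ell$ vertices satisfies $K\le\ell\lambda^\ell=O(s/\log^2s)$.

To *stack* $b$ disjoint isomorphic subgraphs means to fix isomorphisms between them and make each $b$-tuple of corresponding vertices a block. We build a partition in four steps. Some vertices are declared *loose* and are placed only at the end.

*Step 1.* The components of the colored transition graph with fewer than $\ell^2$ vertices have at most $\ell^2(P\ell^2)^{\ell^2}=2^{o(s)}$ isomorphism types. Stack components of the same type for as long as possible. At most $b2^{o(s)}$ of their vertices remain, and these become loose.

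*Step 2.* In every other component, choose a vertex on the cycle and call it an *anchor*. Ignoring its outgoing edge turns the component into a tree. Process the vertices of this tree, children before parents.

When $x$ is reached, each child $v$ that is not an anchor carries a reduced tree $\rho(v)$ with root $v$ and fewer than $\ell$ vertices. While $b$ of these trees are isomorphic, stack them and remove them from consideration. Let $\rho(x)$ consist of $x$ and the trees that remain. It is reduced. If it has at least $\ell$ vertices, declare $x$ an anchor.

The trees $\rho(x)$ of the anchors are disjoint. They cover all vertices of these components that are not yet in blocks. In particular, there are at most $N/\ell+N/\ell^2$ anchors.

*Step 3.* For an anchor $x$, let $c_\tau(x)$ be the number of subtrees of type $\tau$ attached to $x$ in $\rho(x)$. At most $N/S=b$ anchors have some $c_\tau(x)\ge S$. Set these aside.

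Put $\tilde 0=0$. For $1\le c<S$, put $\tilde c=\lceil(1+1/s)^i\rceil$, where $i$ is the largest integer with $(1+1/s)^i\le c$. Then $0\le c-\tilde c\le c/s$, and $\tilde c$ takes at most $s^2+1$ values. The *signature* of $x$ consists of $h(x)$ and all the numbers $\tilde c_\tau(x)$. The number of signatures is

$$Q\le P(s^2+1)^K=2^{o(s)}.$$

Form blocks of $b$ anchors with equal signatures for as long as possible. For each such block and each $\tau$, form $\tilde c_\tau$ stacks, each using one tree of type $\tau$ from every anchor of the block. The vertices of the unused trees become loose. There are at most $N/s$ such vertices in total.

*Step 4.* At most $(Q+1)b$ anchors remain, including those set aside. Divide them into at most $Q+1$ groups, all of size $b$ except possibly one. Within each group, pool the attached trees and stack those of the same type for as long as possible. The trees left over have at most $(Q+1)bK\ell=b2^{o(s)}$ vertices in total, and these become loose.

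Each full group becomes a block. Complete the short group with loose vertices, and divide the other loose vertices into blocks. This is possible because $b$ divides $N$.

It remains to count the changes. A block obtained by stacking has one color. If it consists of the roots of stacked trees, its successors are a single vertex (Step 2) or lie in one block of anchors (Steps 3 and 4). Otherwise its successors form a block of the same stack. Such a block needs no change.

A block of anchors from Step 3 has one color and needs at most $b-1$ changes of successors. Every other block needs at most two changes per vertex. Therefore

$$d_k(\Sigma)\le\Big(1-\frac1b\Big)\Big(\frac N\ell+\frac N{\ell^2}\Big)+\frac{2N}s+b2^{o(s)}.$$

Since $b=N2^{-s}$ and $\ell=(1+o(1))\log s/\log\lambda$, the theorem follows. ∎

**Remark 1.** The proof is constructive, and its steps take time polynomial in $2^n$.

## 4 Boolean networks far from decomposability

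In this section $s<n$ is a parameter of the construction, $S=2^s$, and the order $k$ may be any integer with $n-s\le k\le n$. Thus $b=2^k\ge N/S$, and a model has $N/b$ blocks. Put

$$q=\lceil\log s\rceil^4,\qquad w=6qs.$$

There exist $S$ words in $\{1,\dots,q\}^w$ such that any two agree in fewer than $2w/q$ positions. Indeed, by the Chernoff bound, two independent uniform words fail this condition with probability at most $\mathrm e^{-w/(3q)}=\mathrm e^{-2s}$, and $S^2\mathrm e^{-2s}<1$.

Let $\mathcal F$ be a family of $wq$ pairwise nonisomorphic trees, each with $\ell=O(\log s)$ vertices. Index them by $\{1,\dots,w\}\times\{1,\dots,q\}$. The BN $\Sigma(\mathcal F)$ is built as follows.

(i) Take $R=\lfloor N/(1+w\ell)\rfloor-1$ fixed points of color 1, and distribute the $S$ words among them as evenly as possible.

(ii) To a fixed point with word $\omega$, attach copies of the $w$ trees with indices $(i,\omega_i)$. The root of each copy has the fixed point as its successor. Call these copies *branches*.

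(iii) Make all remaining vertices isolated fixed points of color 1. Their number lies between $1+w\ell$ and $2(1+w\ell)$.

Call every fixed point a *hub*. For large $s$ there are at most $2R$ hubs. The number of branches is

$$J=Rw=(1-o(1))N/\ell.\tag{2}$$

Given a model, call two distinct branches *twins* if they are isomorphic and their hubs lie in the same block.

**Lemma 3.** *In every model of order $k\ge n-s$, there are at most $3bJ/q$ ordered pairs of twins.*

**Proof.** Branches at the same hub are nonisomorphic. Fix a hub from (i). It shares its word with fewer than $R/S\le b/w\le b/q$ other hubs, each of which contributes at most $w$ pairs. Every other hub in its block contributes at most $2w/q$ pairs. Summing over the $R$ hubs gives at most $3Rbw/q$. ∎

We first settle order one.

**Theorem 2.** *For fixed $p\ge1$ and $n\to\infty$,*

$$D_1(n,0,p)=\Big(\frac{\log\beta_P}{2}+o(1)\Big)\frac{2^n}{\log n}.$$

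**Proof.** Theorem 1 gives the upper bound. For the lower bound, take $s=n-1$, and let $\ell$ be the least integer with $I_\ell\ge wq$. Since $wq=s^{1+o(1)}$, we have $\ell=(1+o(1))\log n/\log\beta_P$. Let $\mathcal F$ consist of identity trees with $\ell$ vertices.

Fix a model of order one for $\Sigma(\mathcal F)$. Write $x'$ for the other vertex of $[x]$. Call a block *bad* if its vertices have different colors or have successors in different blocks. Every bad block causes a violation.

Suppose that a branch $B$ meets neither a bad block nor a block containing a hub. We show that $B$ has a twin. For any branch vertex $x$, let $U_x$ be the subtree of its branch rooted at $x$.

We claim that, for each $x\in B$, the tree $U_x$ embeds in $U_{x'}$, preserving the root, colors and edges. Use induction on the height of $U_x$. The vertices $x$ and $x'$ have the same color, and each child $v$ of $x$ satisfies $f(v')\in\{x,x'\}$.

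If $f(v')=x$, then $v$ and $v'$ are distinct children of $x$. By induction, $U_v$ and $U_{v'}$ embed in each other. They are then isomorphic, which is impossible in an identity tree. Hence $v\mapsto v'$ maps the children of $x$ injectively to children of $x'$. Combining the embeddings of their subtrees proves the claim.

Now let $x$ be the root of $B$. Then $U_{x'}$ has at least $\ell$ vertices, so it is an entire branch, distinct from $B$ and isomorphic to it. Since $[x]$ is not bad, the two hubs lie in one block. This is the required twin.

At most $2R$ branches meet a block containing a hub, and at most $6J/q$ branches have a twin. Every other branch meets a bad block, and a block meets at most two branches. Thus there are at least $(\frac12-o(1))J$ bad blocks. Lemma 1 and (2) complete the proof. ∎

Larger blocks can mix parts of many branches, so the preceding embedding argument no longer applies. We use trees that share a common path and differ in many places along it.

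**Theorem 3.** *Fix $p\ge1$. For every sufficiently large $s$ and every $n>s$, there is a BN $\Sigma$ with $n$ nodes and $p$ outputs such that, simultaneously for all $n-s\le k\le n$,*

$$d_k(\Sigma)\ge(1-o(1))(1-2^{-k})\frac{\log\gamma_P}{\log s}\,2^n.$$

**Proof.** A *comb* has a *spine* $\sigma_1\leftarrow\sigma_2\leftarrow\dots\leftarrow\sigma_r$ of color 1, with root $\sigma_1$ and *tip* $\sigma_r$. Attached to each $\sigma_i$ is a *tooth*, which is a trie with $r$ vertices whose root has color 2. A comb is itself a trie and has $\ell=r(r+1)$ vertices.

Let $a=\lceil\sqrt r\rceil$, and let $C=C_r/P$ be the number of possible teeth. A greedy choice gives at least

$$C^r/(rC)^a=2^{(1+o(1))r^2\log\gamma_P}$$

combs, any two of which differ in at least $a$ teeth. Take the least $r$ for which this bound is at least $wq$, and let $\mathcal F$ consist of $wq$ of these combs. Then $a\to\infty$ and

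$$\ell=(1+o(1))\log s/\log\gamma_P.\tag{3}$$

Fix a model $(\mathcal S,g,\eta)$ of order $k$ for $\Sigma=\Sigma(\mathcal F)$. Let $E$ be the set of branch vertices whose column in $L$ or $H$ is violated. By Lemma 1, (2) and (3), it suffices to prove

$$|E|\ge(1-1/b-o(1))J.\tag{4}$$

We may assume that $|E|\le J$.

Below we choose a set $F\supseteq E$ of branch vertices with $|F|\le2J$. Call the branch vertices outside $F$ *sound*. Call a branch *clean* if all its vertices are sound.

A *gap at $v$* is a pair $(v,Y)$, where $Y$ is a block, $v\in g(Y)$, and no sound vertex of $Y$ has successor $v$. The sound vertices of $Y$ have a common color. Since branches are tries, those that are not roots have distinct successors, all in $g(Y)$. Hence the number of gaps involving $Y$ is at most $b$ minus the number of sound nonroot vertices in $Y$. Summing over $Y$, there are at most

$$|F|+J+2R\le4J$$

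gaps. Call a branch *frayed* if there are at least $a$ gaps at its vertices. At most $4J/a$ branches are frayed.

*Claim. Let $B$ be clean, and let $B'\ne B$ have a sound spine. If their tips lie in one block, then they are twins or $B'$ is frayed.*

Applying $g$ repeatedly shows that the corresponding spine vertices $\sigma_i,\sigma_i'$ share a block for every $i$, and so do the two hubs. If the branches are not twins, they therefore differ in at least $a$ teeth. Let the $i$th teeth differ, and suppose there is no gap at $\sigma_i'$ or at any vertex of its tooth.

Put $\phi(\sigma_i)=\sigma'_i$ and extend $\phi$ down the $i$th tooth of $B$ as follows. Suppose that $\phi(f(x))$ is defined and lies in $[f(x)]=g([x])$. Since $(\phi(f(x)),[x])$ is not a gap, some sound vertex of $[x]$ has successor $\phi(f(x))$. Take it as $\phi(x)$. It has the same color as $x$.

In particular, the tooth root, which has color 2, is sent to the tooth root of $B'$. A vertex of a trie is determined by the colors on its path to the root, so $\phi$ is injective. Both teeth have $r$ vertices, so they are isomorphic, a contradiction. Each differing tooth thus gives a separate gap, and the claim follows.

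*Case 1: $b>\sqrt q$.* Take $F=E$. Let $j_Y$ be the number of clean, nonfrayed branches with tip in $Y$, and put $j=\sum_Yj_Y$. By the claim and Lemma 3,

$$\sum_Yj_Y(j_Y-1)\le3bJ/q.$$

There are $N/b\le2\ell J/b$ blocks. The Cauchy–Schwarz inequality gives

$$j^2\le\frac{2\ell J}{b}\Big(J+\frac{3bJ}q\Big)=2\ell\Big(\frac1b+\frac3q\Big)J^2=o(J^2).$$

Every other branch is frayed or meets $E$. Hence $|E|\ge J-4J/a-j=(1-o(1))J$, which implies (4).

*Case 2: $b\le\sqrt q$.* Let $F$ consist of $E$, all branch vertices that share a block with a hub, and the roots of all branches that have a twin. Then

$$|F|\le|E|+2Rb+3bJ/q=|E|+o(J).\tag{5}$$

Define the *level* of a block $Y$ as the least $i\ge0$ such that $g^i(Y)$ contains a hub, if there is one. Let $\mathcal Z$ be the set of blocks containing the tip of a clean branch. Choose one such branch $B_Z$ for each $Z\in\mathcal Z$.

For $0\le i<r$, the block $g^i(Z)$ contains a sound spine vertex of $B_Z$. It therefore contains no hub and satisfies $\eta(g^i(Z))=1$. The block $g^r(Z)$ contains a hub. Thus $g^i(Z)$ has level $r-i$ for $0\le i\le r$.

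Take $x\in Z$ other than the tip of $B_Z$. Let $i\ge0$ be least such that $f^i(x)$ is not sound. Up to time $i$, the trajectory of $x$ follows the blocks $Z,g(Z),\dots$. Since $g^r(Z)$ has no sound vertex, $i\le r$. Moreover, $x,\dots,f^{i-1}(x)$ all have color 1. There are two possibilities.

(a) The vertex $f^i(x)$ is a hub. Then $i=r$, and $x$ is the tip of another branch with a sound spine. The branch $B_Z$ has no twin because its root is sound. By the claim, $x$ is the tip of a frayed branch.

(b) The vertex $f^i(x)$ belongs to $F$. This vertex determines $x$. Indeed, the level of its block determines $i$, and $x$ is recovered by descending $i$ times to the unique child of color 1.

Counting these vertices over all $Z\in\mathcal Z$ gives

$$(b-1)|\mathcal Z|\le|F|+4J/a.$$

By (a), every clean branch other than the chosen ones is frayed. Every branch that is not clean meets $F$. Therefore

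$$J\le|F|+|\mathcal Z|+\frac{4J}a\le\frac b{b-1}|F|+\frac{8J}a.$$

Together with (5), this proves (4). ∎

**Corollary 1.** *Fix $p\ge1$. As $s\to\infty$, uniformly in $k=n-s\ge1$,*

$$\log\gamma_P-o(1)\le\frac{D_k(n,0,p)\,\log s}{(1-2^{-k})2^n}\le\log\alpha_P+o(1).$$

*As $n\to\infty$,*

$$\tfrac12\log\gamma_P-o(1)\le\frac{D(n,0,p)\,\log n}{2^n}\le\tfrac12\log\beta_P+o(1).$$

**Proof.** The first statement combines Theorems 1 and 3. For the second, use $d\le d_1$ and take $s=n-1$ in both theorems. ∎

For one output, the last two constants are $1$ and approximately $1.196$. By Lemma 2, each of $\log\gamma_P$, $\log\beta_P$ and $\log\alpha_P$ equals $p+\log\mathrm e+O(2^{-p})$.

Changing a fixed fraction of the columns thus leaves a retained subsystem whose size is independent of $n$. That size is exponential in the reciprocal of the fraction.

**Corollary 2.** *Fix $p\ge1$. Let $s(\varepsilon)$ be the least $s$ such that $D_{n-s}(n,0,p)\le\varepsilon2^n$ for all $n>s$. As $\varepsilon\to0$,*

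$$\gamma_P^{(1-o(1))/\varepsilon}\le s(\varepsilon)\le\alpha_P^{(1+o(1))/\varepsilon}.$$

**Proof.** Theorem 1 gives the upper bound. For fixed $0<\theta<1$, apply Theorem 3 with parameter $s_1=\lfloor\gamma_P^{(1-\theta)/\varepsilon}\rfloor$. For small $\varepsilon$ and large $n$, it gives a BN with $d_{n-s}>\varepsilon2^n$ for every $s\le s_1$. ∎

Two states of a BN are *indistinguishable* if they generate the same output sequence. Zou and Zhu (2014, Corollary 2) show that decomposability requires all indistinguishability classes to have even size. A network can pass this test, have very few classes, and still be at a distance of the largest possible order.

**Corollary 3.** *Fix $p\ge1$. For all large $n$, there is a BN with $2^{O(\sqrt{\log n})}$ indistinguishability classes, all of even size, such that $d\ge(\frac12\log\gamma_P-o(1))2^n/\log n$.*

**Proof.** Use the network of Theorem 3 with $s=n-1$. Every state reaches a hub within $2r$ steps, after which its output is constant. Hence there are at most $P^{2r}=2^{O(\sqrt{\log n})}$ classes. This is fewer than the number of isolated hubs.

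For each odd class other than the class of the hubs, give one isolated hub the color and successor of a member of that class. No other output sequence changes. All these classes are now even, and so is the class of the hubs, because $N$ is even. We changed at most $2P^{2r}$ columns, so $d$ decreases by at most this amount. ∎

## 5 The effect of inputs

With inputs, one partition must serve all $M$ transition maps. To leading order, it can be adapted to one of them at no cost, while for most networks each of the others costs $N-S$ changes. We return to the convention $s=n-k$.

**Theorem 4.** *Fix $m,p\ge1$.*

*(i) For $1\le s<n$, every BCN (1) satisfies*

$$d_k(\Sigma)\le(M-1)(N-S)+D_k(n,0,p).$$

*All but a fraction $2^{-N}$ of these BCNs satisfy*

$$d_k(\Sigma)\ge(M-1)(N-S)-(M+p+3)N/s.$$

*Consequently, for large $s$ and uniformly in $n>s$,*

$$D_k(n,m,p)=(2^m-1)(2^n-2^s)+O(2^n/\log s).$$

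*(ii) There is $\varepsilon>0$, depending only on $m$, such that the fraction of BCNs with $d(\Sigma)>\varepsilon2^n$ tends to 1 as $n\to\infty$. In particular, $D(n,m,p)=\Theta(2^n)$.*

**Proof.** Take an optimal model for the BN $(L_1,H)$. For each $j\ge2$, let $g_j$ send each block to the block containing the $f_j$-image of one of its vertices. This adds at most $(b-1)S=N-S$ violations for each $j$, proving the upper bound in (i).

For the lower bounds, choose $L$ and $H$ uniformly at random. We use

$$N!\le\mathrm e\sqrt N(N/\mathrm e)^N,\qquad b!\ge\mathrm e(b/\mathrm e)^b,\qquad S!\ge(S/\mathrm e)^S.$$

These inequalities bound the number of partitions into blocks of size $b$ by

$$\frac{N!}{(b!)^SS!}\le\mathrm e\sqrt N\,S^{N-S}.$$

Each partition belongs to $S^{MS}P^S$ models. For a fixed model, the columns are unviolated independently, with probability $1/S$ in $L$ and $1/P$ in $H$.

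If there are at most $c$ violations, they lie in some set of $c$ columns. Outside that set there are at least $MN-c$ columns of $L$ and at least $N-\min(c,N)$ columns of $H$. By Lemma 1 and the union bound,

$$\Pr[d_k\le c]\le\mathrm e\sqrt N\binom{(M+1)N}{c}S^{\,c-(M-1)(N-S)}P^{\,\min(c,N)-(N-S)}.\tag{6}$$

In (i) we have $N\ge4$, so the right side of (6) is at most $2^{(M+p+2)N}S^{\,c-(M-1)(N-S)}$. Take

$$c=\lfloor(M-1)(N-S)-(M+p+3)N/s\rfloor.$$

If $c<0$, there is nothing to prove. Otherwise the probability is at most $2^{-N}$. The formula for $D_k$ now follows from Theorem 1.

For (ii), choose $0<\varepsilon\le1/4$ so small that $\binom{(M+1)N}{\lfloor\varepsilon N\rfloor}\le2^{N/8}$. Since $M\ge2$, $P\ge2$ and $S\le N/2$, inequality (6) gives

$$\Pr[d_k\le\varepsilon N]\le\mathrm e\sqrt N\,2^{N/8}(SP)^{-N/4}\le\mathrm e\sqrt N\,2^{-N/8}$$

for every $1\le k\le n$. The sum of these $n$ bounds tends to zero. The upper bound $D\le(M+1)N$ is immediate. ∎

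**Remark 2.** All our lower bounds also hold for the observability decomposition of Li and Zhu (2023) and Liu and Zhu (2026) on the same state set, because it is a special decomposition with respect to outputs. The upper bounds are not claimed for that stricter notion.

## 6 Conclusions

For fixed numbers of inputs and outputs, the largest distance to decomposability with respect to outputs is $\Theta(2^n/\log n)$ without inputs and $\Theta(2^n)$ with inputs. For BNs, the leading constant at order one is half the logarithm of the growth rate of colored identity trees. For BCNs with at least one input, the leading term has been found at every order for which the retained subsystem is large.

These estimates are asymptotic and say little about small networks. The exact leading constants of $D_k(n,0,p)$ for $k\ge2$ and of $D(n,0,p)$ remain open. Corollary 1 confines them to intervals whose lengths are $O(2^{-p})$.
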